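# A direct proof of Ricceri's saddle point theorem on small balls

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of a saddle point theorem of Ricceri ([9], Theorem 1). It uses no minimax theorem, no weak topology and no convexification, and rests on one inequality, obtained by taking a gradient step from the midpoint of a chord. The printed statement needs a correction: as a one-dimensional example shows, it can fail when the point $x_0$ in its compactness assumption lies outside the ball where the saddle point is sought. We prove the corrected statement and, more generally, obtain the conclusion in every case in which it is true. We also derive the local result announced in the abstract of [9] for merely Lipschitzian maps.

&nbsp;

Throughout, $H$ is a real Hilbert space with inner product $\langle\cdot,\cdot\rangle$, and for $r>0$ we write
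$$B_r=\{x\in H:\|x\|\le r\},\qquad S_r=\{x\in H:\|x\|=r\}.$$
A real function $g$ is called sup-compact if all the sets $\{g\ge c\}$ are compact.

Our purpose is to give an elementary proof of Theorem 1 of [9], in the following corrected and more precise form (see Remark 1).

**THEOREM 1.** - *Let $\rho>0$, let $Y$ be a non-empty closed convex subset of a Hausdorff real topological vector space, and suppose that $J:B_\rho\times Y\to\mathbf R$ has these properties:*

$(a_1)$ *every $J(\cdot,y)$ is $C^1$, and the derivatives $J'_x(\cdot,y)$ have a common Lipschitz constant $L$;*

$(a_2)$ *every $J(x,\cdot)$ is concave and upper semicontinuous;*

$(a_3)$ $\delta:=\inf_{y\in Y}\|J'_x(0,y)\|>0$.

*Fix $r\in\,]0,\rho]$ with $2Lr\le\delta$ and a non-empty closed convex set $T\subseteq Y$. Then the following are equivalent:*

$(i)$ *there are $x^*\in S_r$ and $y^*\in T$ such that*
$$J(x^*,y)\le J(x^*,y^*)<J(x,y^*)\qquad\text{for all } x\in B_r\setminus\{x^*\},\ y\in T;$$

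$(ii)$ *the function $m(y):=\inf_{x\in B_r}J(x,y)$ attains its supremum on $T$.*

*In particular, $(i)$ holds whenever $J(x_0,\cdot)$ is sup-compact for some $x_0\in B_r$.*

**PROOF.** Increasing $L$ if necessary, assume that $\delta=2Lr$, so that $L>0$. By $(a_1)$ and integration along a segment,
$$|J(x,y)-J(z,y)-\langle J'_x(z,y),x-z\rangle|\le \frac L2\|x-z\|^2 \tag{1}$$
for all $x,z\in B_r$ and $y\in Y$. In particular, each $J(\cdot,y)$ is bounded on $B_r$, and $m$ is finite.

Assume $(ii)$. Let $y^*$ maximize $m$ on $T$, and put $f=J(\cdot,y^*)$ and $\mu=m(y^*)=\inf_{B_r}f$. Given $u,v\in B_r$, set $z=\frac{u+v}2$ and $d=r-\|z\|$. The parallelogram law gives
$$\frac14\|u-v\|^2\le r^2-\|z\|^2=2rd-d^2. \tag{2}$$
Apply $(1)$ with $x=u$ and with $x=v$, and average. The linear terms cancel, so
$$\frac{f(u)+f(v)}2\ \ge\ f(z)-\frac L8\|u-v\|^2\ \ge\ f(z)-Lrd+\frac L2d^2 .$$
On the other hand, $\|f'(z)\|\ge\delta-L\|z\|=L(r+d)$, and the point $w=z-d\,f'(z)/\|f'(z)\|$ lies in $B_r$. So, by $(1)$ again,
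$$\mu\ \le\ f(w)\ \le\ f(z)-Lrd-\frac L2d^2 .$$
Subtracting, we get
$$\frac{f(u)+f(v)}2-\mu\ \ge\ Ld^2. \tag{3}$$
Since $\|u-v\|^2\le 8rd$ by $(2)$, inequality $(3)$ shows that every minimizing sequence of $f$ in $B_r$ is Cauchy, and that $f$ has at most one minimum point in $B_r$. Hence it has exactly one, say $x^*$, and all minimizing sequences converge to it. Taking $u=v=x^*$ in $(3)$ gives $x^*\in S_r$.

It remains to show that $J(x^*,y)\le\mu$ for each $y\in T$. For $n\geq 1$, the point $y_n=(1-\frac1n)y^*+\frac1n y$ is in $T$, so $m(y_n)\le\mu$. Choose $x_n\in B_r$ with $J(x_n,y_n)<\mu+\frac1{n^2}$. By concavity,
$$(n-1)\big(f(x_n)-\mu\big)+\big(J(x_n,y)-\mu\big)<\frac1n. \tag{4}$$
The first summand is non-negative and the second is bounded, so $f(x_n)\to\mu$, and therefore $x_n\to x^*$. Dropping the first summand in $(4)$ and letting $n\to\infty$, we obtain $J(x^*,y)\le\mu$. This proves $(i)$.

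Conversely, $(i)$ gives $m(y)\le J(x^*,y)\le J(x^*,y^*)=m(y^*)$ for all $y\in T$, which is $(ii)$.

Finally, $m$ is upper semicontinuous, as an infimum of such functions, and $m\le J(x_0,\cdot)$ for each $x_0\in B_r$. So, if one of these $J(x_0,\cdot)$ is sup-compact, then $m$ is sup-compact on the closed set $T$, and $(ii)$ holds. $\triangle$

**REMARK 1.** - In [9], assertion $(i)$ is claimed for all $r$ and $T$ as above, assuming that $J(x_0,\cdot)$ is sup-compact for some $x_0$ in the larger ball $B_\rho$. In that generality it is false. Take $H=\mathbf R$, $\rho=2$, $Y=T=[1,+\infty[$ and
$$J(x,y)=\frac{x^2}2+(x+1)y .$$
Then $(a_1)$–$(a_3)$ hold with $L=\delta=1$, and $J(-2,y)=2-y$ is sup-compact on $Y$. Yet, for every $r\le\frac12$ and every $x\in B_r$, the function $J(x,\cdot)$ is unbounded above, so $(i)$ fails. The same example applies to Theorem 2.1 of [8].

The step of [9] which needs $x_0\in B_r$ is the claim that $y\mapsto\inf_{x\in B_r}\big(\frac L2\|x\|^2+J(x,y)\big)$ is sup-compact. Under the hypotheses printed in [9], Theorem 1 gives $(i)$ for every admissible $r\ge\|x_0\|$, and for all admissible $r$ if $T$ is compact. Since $(ii)$ is necessary, it also covers every other case in which $(i)$ is true.

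**REMARK 2.** - The proof in [9] shows that $\frac L2\|x\|^2+J(x,y)$ is convex in $x$, applies Fan's minimax theorem [3] in the weak topology of $B_r$, solves the two resulting extremum problems, and then rules out interior minima in order to return to $J$. The earlier version in [8] assumes weak lower semicontinuity as well, and relies on a minimax theorem of [7]. Here, existence, uniqueness and location of $x^*$ are all read off from $(3)$, and the minimax theorem is replaced by $(4)$. The proof of $(ii)\to(i)$ uses no topology on $Y$.

The ideas involved have precedents. Ricceri proved in [6] that minimization on small spheres around a non-critical point is well-posed, and our lower bound for $\|f'(z)\|$ is the counterpart of the estimate by which he excludes interior minima in [8] and [9]. Exploiting the room left around the midpoint of a chord is a device found in Levitin and Polyak [4] and in Polyak [5]. Moving $y^*$ along a segment, as in $(4)$, is a classical argument for strictly convex-concave functions (see [2], Chapter VI, proof of Proposition 2.1). What we add is inequality $(3)$, valid up to and including $r=\delta/(2L)$, which lets that argument run without convexity or compactness in $x$.

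&nbsp;

We now turn to the applications. In Theorems 2–7 of [9], $Y$ is weakly compact, so one can take $x_0=0$ and the correction does not affect them. The local result stated in the abstract of [9], for $C^{1,1}$ maps with $\Phi(0)\ne0$, can also be reached directly, with no differentiability.

**THEOREM 2.** - *Let $\Phi:B_\rho\to H$ be Lipschitzian with constant $\theta$, and let $r\in\,]0,\rho]$ satisfy $(3\theta+1)r\le\|\Phi(0)\|$. Then there is exactly one $x^*\in S_r$ such that*
$$\max\{\langle\Phi(x^*),x^*-x\rangle,\langle\Phi(x),x^*-x\rangle\}<0\qquad\text{for all }x\in B_r\setminus\{x^*\},$$
*and exactly one $u^*\in S_r$ such that $\|\Phi(u^*)-u^*\|=\operatorname{dist}(\Phi(u^*),B_r)$ and*
$$\|\Phi(x)-u^*\|<\|\Phi(x)-x\|\qquad\text{for all }x\in B_r\setminus\{u^*\}.$$

**PROOF.** Put $k=2\theta+1$, so that $\|\Phi\|\ge kr$ on $B_r$. Let $P$ be the metric projection onto $B_r$. It is non-expansive, and $P(v)=rv/\|v\|$ when $\|v\|\ge r$. Thus $x\mapsto P(-\Phi(x)/k)$ and $x\mapsto P(\Phi(x)/k)$ are contractions of $B_r$. Their respective fixed points $x^*,u^*$ lie in $S_r$ and satisfy
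$$\Phi(x^*)=-\lambda x^*,\qquad \Phi(u^*)=\nu u^*$$
for some $\lambda,\nu\ge k$. In particular, $u^*=P(\Phi(u^*))$, which is the required distance identity.

For $p\in S_r$ and $x\in B_r$, we have $2\langle p,p-x\rangle\ge\|p-x\|^2$. Hence
$$\langle\Phi(x^*),x^*-x\rangle\le-\frac k2\|x^*-x\|^2,\qquad \langle\Phi(x),x^*-x\rangle\le\Big(\theta-\frac k2\Big)\|x^*-x\|^2,$$
and
$$\|\Phi(x)-x\|^2-\|\Phi(x)-u^*\|^2=\|u^*-x\|^2+2\langle\Phi(x)-u^*,u^*-x\rangle\ge(\nu-2\theta)\|u^*-x\|^2 .$$
Since $\nu\ge k>2\theta$, all the strict inequalities follow.

Uniqueness is seen as in [9]. A second solution $x'$ would make both $\langle\Phi(x^*),x^*-x'\rangle$ and $\langle\Phi(x^*),x'-x^*\rangle$ negative. A second solution $u'$ would give $\|\Phi(u^*)-u'\|<\operatorname{dist}(\Phi(u^*),B_r)$. Both are impossible. $\triangle$

**REMARK 3.** - Writing a variational inequality as a fixed point problem for a projection is classical. When $\Phi$ is a gradient, the first contraction above is the full-step conditional gradient iteration, whose linear convergence is studied in [1].

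&nbsp;

**References**

[1] M. V. BALASHOV, B. T. POLYAK and A. A. TREMBA, *Gradient projection and conditional gradient methods for constrained nonconvex minimization*, arXiv:1906.11580.

[2] I. EKELAND and R. TEMAM, *Convex analysis and variational problems*, North-Holland, 1976.

[3] K. FAN, *Minimax theorems*, Proc. Nat. Acad. Sci. U.S.A., **39** (1953), 42-47.

[4] E. S. LEVITIN and B. T. POLYAK, *Constrained minimization methods*, USSR Comput. Math. Math. Phys., **6** (1966), no. 5, 1-50.

[5] B. T. POLYAK, *Convexity of nonlinear image of a small ball with applications to optimization*, Set-Valued Anal., **9** (2001), 159-168.

[6] B. RICCERI, *The problem of minimizing locally a $C^2$ functional around non-critical points is well-posed*, Proc. Amer. Math. Soc., **135** (2007), 2187-2191.

[7] B. RICCERI, *On a minimax theorem: an improvement, a new proof and an overview of its applications*, Minimax Theory Appl., **2** (2017), 99-152.

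[8] B. RICCERI, *A remark on variational inequalities in small balls*, J. Nonlinear Var. Anal., **4** (2020), 21-26.

[9] B. RICCERI, *An improvement of a saddle point theorem and some of its applications*, arXiv:2101.07835.
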